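# Counting Thresholds: Short Proofs for Dose-Affinity-Response Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the transcription model of Tanay and Shamir, each transcription factor has a monotone function that converts its dose and a site's affinity into one of $k$ activity levels. They showed that, for fixed $k$ and any efficiently computable decomposable score, one such function can be optimized in polynomial time. They also showed that optimizing all the functions together is NP-hard under the consistency score, even with three regulators per gene. We give simpler proofs of both results. The algorithm follows from one recurrence on unordered thresholds, with no graph construction or priority queue. Hardness follows from a direct reduction from 3SAT that uses three experiments, in place of $8m+1$ for a formula with $m$ clauses. We also show that, for every fixed $k\ge2$, maximizing consistency is NP-hard with $k+1$ experiments and two regulators per gene, and becomes polynomial if either number is lowered.

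## 1 Introduction

The effect of a transcription factor (TF) on a gene depends on how much of the factor is present and on how strongly it binds the gene's promoter. Tanay and Shamir [8, 9] model this dependence by a monotone *dose-affinity-response* (DAR) function, one per TF, and fit these functions to expression data. Their main theoretical result has two parts. First, given $v$ genes, $u$ experiments and $k$ activity levels, a single DAR function can be optimized in time

$$O\big(vu^k(\log(vu^k)+k)\big)+O(vu^k\Phi), \tag{1}$$

provided the score is a sum of per-gene terms, each computable in time $\Phi$. Second, optimizing arbitrarily many DAR functions together under the consistency score is NP-hard, even if every gene has three regulators.

The only earlier proofs we know of are the original ones. For the algorithm, [9] encodes binary DAR functions as paths in a grid, passes to a higher-dimensional graph of ordered subdivisions for $k>2$, and finds a longest path using Fibonacci heaps. Doses and affinities are assumed distinct. For hardness, [9] writes out the truth table of each clause in eight experiments, evaluates every clause in all of these, and adds a final experiment that reads off an assignment.

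Related questions arise in several areas. Felzenszwalb and Veksler [2] label an image column by column, using running optima to speed up a dynamic program. Chlebus and Nguyen [1] proved that it is NP-hard to discretize two attributes with the fewest thresholds while keeping differently labeled samples apart. Kratsch et al. [7] and Kozma and Tan [6] gave parameterized and exact algorithms for that problem. Karlebach and Shamir [5] proved NP-completeness for a different problem on regulatory networks, that of minimizing the errors in a logical model of discretized expression data.

In this work we reprove both parts by viewing a response as a count of how many of its $k-1$ thresholds the dose exceeds. For the algorithm, we keep the sweep over affinities of [9], and on sorted thresholds our recurrence corresponds to a longest path computation in their graph. The simplification is that a count does not depend on the order of the thresholds. They may therefore range over a full box, where correctness takes one sentence and covers every $k$ and all ties. For hardness, we use a different reduction. A binary response has one threshold, three experiments leave two places for it, and that choice serves as a truth value. Neither proof uses any result of [9], and the only outside fact needed is the NP-completeness of 3SAT.

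## 2 The model

We recall the definitions of [9] that the proofs require. Throughout, $k\ge2$.

### 2.1 Topology and responses

We are given a set $T$ of TFs and a set $V$ of $v$ genes. Each gene $g$ has a set $N(g)\subseteq T$ of **regulators**. A pair $(t,g)$ with $t\in N(g)$ is a **site**, and it carries an **affinity** $\alpha_{tg}$. There are $u$ experiments. Experiment $x$ specifies a **dose** $d_t^x$ for each TF and an **expression level** $e_g^x\in\{1,\dots,k\}$ for each gene. Doses and affinities lie in the set $Z^+$ of non-negative integers.

**Definition 1** *A* **DAR function** *for $t$ is a map $\delta_t:Z^+\times Z^+\to\{1,\dots,k\}$ that is non-decreasing in each argument. It gives the site $(t,g)$ the* **activity** $\delta_t(d_t^x,\alpha_{tg})$ *in experiment $x$.*

Any monotone table of levels on finitely many points extends to a DAR function: give each point the largest value tabulated at or below it in both coordinates, or 1 if there is none. Thus only the relative order of the doses, and of the affinities, matters.

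### 2.2 Scoring a model

A score is **decomposable** if it has the form $\sum_g\overline\phi(r_{N(g)},e_g)$, where $r_{N(g)}$ lists the activities of the sites of $g$ in all experiments and $e_g$ is the expression vector of $g$. One evaluation of $\overline\phi$ takes time $\Phi$. Additions and comparisons take unit time.

The **consistency** score is one example. For a gene $g$, group together the experiments in which the sites of $g$ show the same combination of activities. Each group contributes the number of occurrences of its most frequent expression level.

Say that a regulator **separates** two experiments if the activity of its site differs between them. The consistency of $g$ is at most $u$. It equals $u$ exactly when any two experiments in which $g$ is expressed differently are separated by a regulator of $g$, and we then call $g$ **perfect**. This is the separation condition familiar from discretization problems [1, 7].

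**Definition 2** **DAR optimization** *asks for DAR functions for all TFs that maximize the score.* **Single DAR optimization** *asks for the best function for one TF, given the activities at the sites of all other TFs.*

## 3 Optimizing the responses

### 3.1 One transcription factor

As affinity falls, each threshold can only rise. We therefore place an upper bound on the thresholds and ask whether those of the last affinity meet it. Let

$$K=\binom{u+k-1}{k-1}=\prod_{j=1}^{k-1}\Big(1+\frac uj\Big).$$

For $u\ge2$, the first factor is at most $2u$ and the others are at most $u$, so $K\le2u^{k-1}$.

**Proposition 1** *For any decomposable score, single DAR optimization takes $O(vK(ku+\Phi)+v\log v)$ time. For $u\ge2$ this is*

$$O(vku^k+vu^{k-1}\Phi+v\log v),$$

*with a constant independent of $k$, and hence is within (1). For fixed $k$, the time is polynomial in $v$, $u$ and $\Phi$.*

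**Proof:** Replace the doses of the TF by their ranks in $\{1,\dots,u\}$, with equal doses sharing a rank. Let $a_1>\dots>a_n$ be the distinct affinities of its sites. To every threshold vector $h\in\{0,\dots,u\}^{k-1}$, sorted or not, associate the response

$$\rho_h(d)=1+|\{j:h_j<d\}|.$$

A coordinatewise chain $h^1\le\dots\le h^n$ defines a monotone table $\delta(d,a_i)=\rho_{h^i}(d)$. Every monotone table arises this way: take $h^i_j=|\{d:\delta(d,a_i)\le j\}|$, so that $h^i_j<d$ exactly when $j<\delta(d,a_i)$.

Let $w_i(h)$ be the total score of the genes bound with affinity $a_i$ when the response at that affinity is $\rho_h$. Genes that the TF does not regulate contribute a constant, so we must maximize $\sum_i w_i(h^i)$ over chains. Put $B_0=0$ and

$$B_i(h)=\max\{w_1(h^1)+\dots+w_i(h^i)\;:\;h^1\le\dots\le h^i\le h\}.$$

In such a chain, either $h^i=h$, or $h^i\le h-\varepsilon_j$ for some unit vector $\varepsilon_j$. Hence

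$$B_i(h)=\max\Big\{B_{i-1}(h)+w_i(h),\ \max_{j:\,h_j>0}B_i(h-\varepsilon_j)\Big\}. \tag{2}$$

Evaluate $B_n(u,\dots,u)$ by (2), storing each value once it is computed. Tracing back the maximizing choices gives an optimal chain.

It remains to bound the time. Neither $w_i(h)$ nor $B_i(h)$ depends on the order of the coordinates of $h$. We therefore represent $h$ by the list of multiplicities of $0,\dots,u$ in it. There are $K$ such lists, and for each $i$ we store the values in a trie indexed by them. Each of the at most $vK$ values needs one insertion, costing $O(ku)$, and at most $k$ lookups, costing $O(u)$ each. Each gene is scored once per list, costing $O(u+\Phi)$. Adding $O(u\log u+v\log v)$ for the initial sorting, and noting that $K>u$, gives the bound. ∎

The multiplicity lists serve only to make the constant independent of $k$. For fixed $k$, it is enough to fill an ordinary array indexed by $(i,h)$ in lexicographic order.

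The algorithm evaluates $\overline\phi$ at most $vK$ times. No deterministic algorithm that treats $\overline\phi$ as a black box can use fewer evaluations on an instance with one TF, distinct doses, and $v$ regulated genes with distinct affinities and distinct expression vectors. Indeed, each gene then has $K$ attainable activity vectors. Answer 0 to every query, and suppose that some pair of a gene and a vector is never queried. Give that pair the score $-1$ if the output uses it and $+1$ otherwise, and give all other pairs the score 0. In both cases the output is not optimal. In particular, a gene can require $k$ evaluations when $u=1$, so (1) itself must be read with $u\ge2$ or with $k$ fixed.

### 3.2 Many transcription factors

A non-decreasing binary sequence changes at most once. With increasing doses, a TF can therefore separate experiments 1 and 2, or experiments 2 and 3, but not both pairs. We combine this fact with the customary layout of a 3SAT reduction [3], which has one object per literal and one constraint per variable and per clause.

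**Proposition 2** *DAR optimization under the consistency score is NP-hard, even if every gene has exactly three regulators. This holds with $k=2$, equal affinities and three experiments.*

**Proof:** It is NP-complete to decide whether a CNF formula with three distinct literals per clause is satisfiable [3]. Given such a formula, create a TF for each literal, with doses $(1,2,3)$ in the three experiments. Add an idle TF with doses $(1,1,1)$, which separates nothing and only pads regulator sets. Set all affinities to 1, so that each TF has the same activity vector at all its sites. Create the following genes:

- for each clause, a gene with expression $(1,2,2)$, regulated by the three literals of the clause;
- for each variable $y$, a gene with expression $(1,1,2)$, regulated by $y$, $\bar y$ and the idle TF.

We claim that the formula is satisfiable if and only if the score $3v$ is attainable, that is, all genes can be made perfect.

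Given a satisfying assignment, give the true literals activities $(1,2,2)$ and the false literals activities $(1,1,2)$. Every gene then has a regulator whose activity vector equals the gene's expression vector, so every gene is perfect.

Conversely, suppose all genes are perfect, and mark the literals that separate experiments 1 and 2. The gene of each clause forces one of its literals to be marked. The gene of each variable $y$ forces $y$ or $\bar y$ to separate experiments 2 and 3, and that literal is unmarked. So all marked literals can be set true at once, and this satisfies the formula. ∎

The same proof applies to the mutual information score. The mutual information between a gene's expression and its site activities is at most the entropy of the expression, with equality exactly when the gene is perfect.

### 3.3 The boundary of tractability

More generally, $k-1$ thresholds cannot fill the $k$ gaps between $k+1$ experiments. Treating an empty gap as a color extends hardness to every $k$, including the value $k=3$ used in the yeast study of [9].

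**Proposition 3** *Fix $k\ge2$ and use the consistency score. DAR optimization is NP-hard with $k+1$ experiments and exactly two regulators per gene. It is polynomial if there are at most $k$ experiments, or if every gene has at most one regulator.*

**Proof:** Let $G$ be a simple graph with $m$ edges. Write $\mathrm{cut}_k(G)$ for the largest number of edges whose ends get different colors under an assignment of $k$ colors to the vertices. Computing it is NP-hard. For $k=2$ it is the unweighted maximum cut problem [4]. For $k\ge3$, testing whether it equals $m$ is the $k$-colorability problem [3, 4].

Create a TF with doses $(1,\dots,k+1)$ for each vertex. For each edge, create a gene regulated by its two ends, with alternating expression $(1,2,1,\dots)$. Set all affinities to 1. We show that the optimal score is $km+\mathrm{cut}_k(G)$.

Under any DAR functions, each TF fails to separate some pair of experiments $c,c+1$ with $1\le c\le k$. Color its vertex with one such $c$. An edge whose ends have the same color gives an imperfect gene, which scores at most $k$. Every other gene scores at most $k+1$. This proves the upper bound.

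Conversely, given a coloring, assign the activities $(1,\dots,c,c,\dots,k)$ to each vertex of color $c$. Its TF then separates every pair of experiments except $c,c+1$. An edge therefore scores $k$ if its ends have the same color and $k+1$ otherwise, so the upper bound is attained.

If there are at most $k$ experiments, give the distinct doses of each TF distinct levels in increasing order. This separates every pair that can be separated. It is optimal because splitting a group never lowers consistency. If every gene has at most one regulator, the TFs affect disjoint sets of genes, and Proposition 1 optimizes each TF separately. ∎

Adding the idle TF to every regulator set changes no score. Hardness with exactly three regulators per gene therefore also holds for every fixed $k\ge2$.
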